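# THE MINIMAX REGRET OF BANDIT SUBMODULAR MINIMIZATION WITH SWITCHING COSTS, UP TO CONSTANTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit submodular minimization with Hamming switching costs and an oblivious adversary. Let $n$ be the size of the ground set, $T$ the horizon, $M$ the loss bound and $\bar\lambda M$ the switching-cost weight. The minimax expected regret was known up to logarithmic factors for $\bar\lambda\ge1$. We show that it is

$$\Theta\Big(M\min\big\{T,\;n\bar\lambda^{1/3}(T/\Lambda)^{2/3}\big\}\Big),\qquad \Lambda=\min\big\{\log(2+\bar\lambda^2T),\;\sqrt n+\log(2+T/\bar\lambda)\big\},$$

whenever $\bar\lambda\ge\min\{n^{\alpha-1},\,n^9/\sqrt T\}$, for any fixed $\alpha\in(0,1]$. For $\bar\lambda\ge1$, this sharpens both the known upper bound and the known lower bound. For smaller weights, it improves the known upper bounds by a factor of up to $n^{1/3}$. An efficient algorithm attains the rate when $\bar\lambda\ge n^{\alpha-1}$ and $T$ is polynomial in $n$. Longer horizons are handled by a Bayesian argument.

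## 1 Introduction

In online submodular minimization (Hazan & Kale, 2012), a learner plays sets $X_1,\dots,X_T\subseteq[n]$ against submodular losses $f_t:2^{[n]}\to[-M,M]$ that are fixed before play. Under bandit feedback it sees only $f_t(X_t)$. Anonymous (2026) introduced a charge of $\lambda$ for each element that enters or leaves the played set, which gives the regret

$$\mathcal R_T(\lambda):=\sum_{t=1}^Tf_t(X_t)-\min_{S\subseteq[n]}\sum_{t=1}^Tf_t(S)+\lambda\sum_{t=2}^T|X_t\,\Delta\,X_{t-1}|.\tag{1}$$

Write $\bar\lambda:=\lambda/M$. Let $\mathcal V_T(\lambda)$ be the infimum, over randomized learners, of the worst-case value of $\mathbb E[\mathcal R_T(\lambda)]$.

The main bandit theorem of that paper is $\mathcal V_T(\lambda)=O(Mn(1+\bar\lambda)^{1/3}T^{2/3})$. The switching-dependent term of its lower bound has order $Mn\bar\lambda^{1/3}T^{2/3}/\log T$. The gap between the two is logarithmic for $\bar\lambda\ge1$, and it grows polynomially as $\bar\lambda$ decreases. The case of small weights is posed there as an open question.

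### 1.1 Our Contributions

**Results.** Define

$$\Lambda:=\min\big\{\log(2+\bar\lambda^2T),\;\sqrt n+\log(2+T/\bar\lambda)\big\}.$$

**Theorem 1.** *Fix $\alpha\in(0,1]$. For all $n,T\ge1$ and all $\bar\lambda\ge\min\{n^{\alpha-1},n^9/\sqrt T\}$,*

$$\mathcal V_T(\lambda)=\Theta\Big(M\min\big\{T,\;n\bar\lambda^{1/3}(T/\Lambda)^{2/3}\big\}\Big),$$

*with constants depending only on $\alpha$. For every $\bar\lambda\ge1/n$, the same expression is correct within a factor $O(\log^{2/3}(2n))$.*

For example, $\lambda=M$ gives $\Theta(M\min\{T,n(T/\log T)^{2/3}\})$ for all $n\ge1$ and $T\ge2$. Table 1 lists the three bounds from which Theorem 1 follows. We do not determine the dimension dependence when $\bar\lambda<\min\{1/n,n^9/\sqrt T\}$, a range that includes $\lambda=0$.

**Table 1:** Expected-regret bounds for $M=1$, each capped at order $T$. Here $\Lambda_1:=\min\{\sqrt n,\log(2+n\lambda)\}$ and $Q:=\min\{\lambda^2T,\,T/\lambda\}$.

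| Result | Range | Regret bound |
|---|---|---|
| Upper (Anonymous, 2026) | $\lambda\ge0$ | $O(n(1+\lambda)^{1/3}T^{2/3})$ |
| Upper (Bakhtiari et al., 2026, batched) | $\lambda\ge0$ | $\widetilde O(n^{3/2}\sqrt T+n^{4/3}\lambda^{1/3}T^{2/3})$ |
| Lower (Anonymous, 2026) | $\lambda\ge0$ | $\widetilde\Omega(n\sqrt T+n\lambda^{1/3}T^{2/3})$ |
| Upper, efficient (Theorem 5) | $\lambda\ge0$ | $O(n(\lambda+1/n)^{1/3}(T/\Lambda_1)^{2/3})$ |
| Upper (Theorem 7) | $Q\ge n^{18}$ | $O(n\lambda^{1/3}(T/\log(2+Q))^{2/3})$ |
| Lower (Theorem 8) | $\lambda>0$ | $\Omega(n\lambda^{1/3}(T/\Lambda)^{2/3})$ |

**Techniques.** The cyclic-chain method of Anonymous (2026) estimates a subgradient using $O(n)$ movement and $O(Mn)$ extra loss. The loss dominates when $\bar\lambda<1$. We group nearby coordinates into buckets and estimate an average of subgradients, which lowers the extra loss to $O(M+\lambda n)$. The elements of a bucket are inserted at independent random times. The dyadic filter of Gan (2026) can then be applied to all of them at once, which gives the logarithmic gain.

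Over long horizons, we need to hold sets for longer than the bucketing error allows. We instead reweight the posterior of the optimal set very slightly. After this, two coordinates are nearly tied only if they almost always agree under the posterior, so every chain set that matters is held for a long time at no extra loss.

For the lower bound, we pass a multi-scale random walk through a bounded smooth function and restore submodularity with a small correction. A second construction uses losses that depend on one random coordinate, and it produces the term $\sqrt n$ in $\Lambda$.

## 2 Related Work

**Online submodular minimization.** Hazan & Kale (2012) proved bandit regret $O(MnT^{2/3})$ without switching costs. Bakhtiari et al. (2026) obtained $\widetilde O(n^{3/2}\sqrt T)$ for adversarial bandit convex optimization in dimension $n$. Running their method on the Lovász extension, with the batching of Arora et al. (2012), gives the second row of Table 1. The closest work is Anonymous (2026). We take from it the randomly shifted block schedule and the use of one hidden sign per coordinate in the lower bound. Losses given by one signed coordinate appear in Dani et al. (2007) and Hazan & Kale (2012).

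**Online learning with switching costs.** Dekel et al. (2014) introduced the multi-scale random walk. Gan (2026) showed that $k$-armed bandits with unit switching costs have minimax regret $\Theta(\min\{T,k^{1/3}T^{2/3}/\log^{2/3}(2+T/k)\})$. With subsets as arms, this is exponential in $n$. Lemma 3 below is Gan's filter bound, and the bets in Section 4.2 are a simplified form of Gan's detours.

**Estimation and Bayesian analysis.** Our averaged subgradient consists of Shapley values, written in the integral form of Owen (1972). Reusing one evaluation for all players is a known device for estimating such values (Wang & Jia, 2023). Section 4.2 combines the information analysis of Russo & Van Roy (2016) with minimax duality, as in Bubeck et al. (2015).

## 3 Problem Setting and Preliminaries

Dividing the losses and $\lambda$ by $M$, we assume from now on that $M=1$. The learner knows $n$, $T$ and $\lambda$. A fixed action has regret at most $2T$. Implicit constants are universal unless stated otherwise. Proofs are deferred to Appendix A.

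Let $\chi_S$ be the indicator vector of $S$. The Lovász extension of $f$ is $\hat f(x):=\int_0^1f(\{i:x_i>\tau\})\,d\tau$. A permutation $\pi$ defines the chain $S_k:=\{\pi(1),\dots,\pi(k)\}$ and the vector $g^\pi$ with $g^\pi_{\pi(k)}:=f(S_k)-f(S_{k-1})$.

**Lemma 2** (Lovász, 1983; Jegelka & Bilmes, 2011, Lemma 1)**.** *Let $f:2^{[n]}\to[-1,1]$ be submodular. For $x\in[0,1]^n$ we have $\hat f(x)\ge f(\emptyset)+\langle g^\pi,x\rangle$, with equality if $\pi$ sorts $x$ in nonincreasing order. Moreover, $\|g^\pi\|_1\le4$.*

In particular, $\hat f$ is $4$-Lipschitz in $\ell_\infty$. Since $\|g^\pi\|_\infty\le2$, we also have $\|g^\pi\|_2^2\le8$.

**Blocks.** Both learners use $N:=\lfloor T/B\rfloor$ blocks of $B$ rounds. For each block they prepare a list of $B$ *slots* and assign the slots to rounds by an independent uniform cyclic shift. Each slot therefore falls on a uniformly random round of the block. The action is held fixed in the leftover rounds, which adds at most $2B$ to the regret.

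**The dyadic filter.** Let $y$ be a sequence indexed by $\mathbb Z_H$, and let $m,L\ge1$ be integers with $m2^L\le H$. With $w$ ranging over $m,2m,\dots,2^{L-1}m$, define

$$\mathsf Ay(a):=\frac1L\sum_w\frac1w\sum_{r=0}^{w-1}y_{a+r},\qquad \mathsf Dy(a):=\frac1L\sum_w\frac1w\sum_{r=0}^{w-1}(y_{a+r}-y_{a-1-r}).$$

Suppose that $y=c$ on the $2^{L-1}m$ indices before $a$, and that $y=c+d$ on the $2^{L-1}m$ indices starting at $a$. Then

$$\mathsf Dy(a)=\mathsf Dc(a)+\mathsf Ad(a).\tag{2}$$

**Lemma 3** (after Gan, 2026)**.** *For $a$ uniform on $\mathbb Z_H$, we have $\mathbb E[\mathsf Dy(a)]=0$ and $\mathbb E[\mathsf Dy(a)^2]\le64L^{-2}\,\mathbb E[y_a^2]$. The squares of the coefficients of $y\mapsto\mathsf Dy(a)$ sum to at most $64L^{-2}$.*

## 4 Algorithms and Expected-Regret Guarantees

### 4.1 Bucketed subgradient descent

Fix integers $L,K\ge1$ and a step size $\eta>0$. Put $h:=4^L$ and $B:=Kh$. Start from $x=\frac12\mathbf 1$ and do the following in each block.

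1. **Buckets.** For $j\in[K]$, let $E_j:=\{i:(j-1)/K<x_i\le j/K\}$, with the zero coordinates placed in $E_1$. Let $P_j:=\bigcup_{k>j}E_k$.

2. **Arcs.** Draw $p\in(0,1)$ from the density $\nu(p)\propto(p(1-p))^{-1/2}$. Independently for each element $i$, draw a uniform start $a_i\in\mathbb Z_h$ and an independent length $k_i\in\{\lfloor ph\rfloor,\lceil ph\rceil\}$ with mean $ph$. Let $R_s:=\{i:(s-a_i)\bmod h<k_i\}$.

3. **Play.** The slots are the pairs $(j,s)\in[K]\times\mathbb Z_h$ in lexicographic order. Slot $(j,s)$ plays $X_{j,s}:=P_j\cup(E_j\cap R_s)$ and observes its loss $y_{j,s}$.

4. **Update.** Using the filter with $m=1$, set for $i\in E_j$

$$\widehat g_i:=\frac1{\nu(p)}\cdot\begin{cases}\mathsf Dy_{j,\cdot}(a_i),&2^{-L}\le p\le1-2^{-L},\\[4pt] y_{j,0}\,\dfrac{\mathbf 1\{i\in R_0\}-p}{p(1-p)},&\text{otherwise.}\end{cases}\tag{3}$$

Then replace $x$ by the projection of $x-\eta\widehat g$ onto $[0,1]^n$.

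This takes $O(n)$ amortized arithmetic operations per round.

Let $\pi$ be a random permutation that lists $E_K,\dots,E_1$ in this order and is uniform within each bucket. Let $g_t^\pi$ be the corresponding vector for $f_t$.

**Lemma 4** (Block estimator)**.** *Conditionally on the earlier blocks,*

$$\mathbb E[\widehat g]=\frac1B\sum_{t\text{ in the block}}\mathbb E_\pi[g^\pi_t],\qquad\mathbb E\|\widehat g\|_2^2=O(n/L^2+1).$$

The term $n/L^2$ comes from Lemma 3. The constant term comes from $\|g^\pi_t\|_2^2\le8$, and it limits the useful number of scales to $\sqrt n$. Bucketing costs $O(h)$ loss per block and movement costs $O(\lambda n)$, so we can afford $h$ of order $1+\lambda n$.

**Theorem 5.** *Let $\lambda\ge0$ and $\Lambda_1:=\min\{\sqrt n,\log(2+n\lambda)\}$. Bucketed subgradient descent with suitable parameters, or a fixed action in the trivial regime, guarantees*

$$\mathbb E[\mathcal R_T(\lambda)]=O\Big(\min\big\{T,\;n(\lambda+1/n)^{1/3}(T/\Lambda_1)^{2/3}\big\}\Big).$$

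### 4.2 Long horizons

Suppose that $Q:=\min\{\lambda^2T,T/\lambda\}\ge n^{18}$. We describe a learner that knows a finitely supported prior over loss sequences. Appendix A.4 removes the prior and shows that $Q$ may be assumed large. The learner converts each observation into a random sign $Y_t\in\{-1,1\}$ with mean $f_t(X_t)$, and uses only these signs. Its parameters are

$$\begin{gathered}L:=\lfloor\tfrac1{24}\log_2Q\rfloor,\qquad B:=\lceil(\lambda^2L^2T)^{1/3}\rceil,\qquad m:=\lceil\max\{1,\lambda\}L^2\rceil,\\ h:=2^{L-1}m,\qquad\gamma:=4h/B,\qquad\kappa:=1/(L\sqrt n),\qquad\beta:=\min\{1,\lambda\}.\end{gathered}\tag{4}$$

Let $U\in\{0,1\}^n$ be the indicator vector of a best set in hindsight, identified with that set. Add constant coordinates $U_0:=1$ and $U_{n+1}:=0$.

**Lemma 6** (Separating weights)**.** *For every law of $U$ and every $\kappa\in(0,1/4]$, there is a function $\omega=\omega(U)$ with $\mathbb E\omega=1$ and $|\omega-1|\le\kappa$ such that*

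$$\big|\mathbb E[\omega(U_i-U_j)]\big|\ge\frac{\kappa}{32n^3}\,\mathbb P(U_i\ne U_j)\qquad(0\le i<j\le n+1).$$

*It can be chosen so that $2-\omega$ has the same properties.*

Fix a block and condition on the past. Let $f$ be the average of the block's losses, which is a random submodular function. Apply Lemma 6 to the posterior. Replacing $\omega$ by $2-\omega$ if necessary, we have

$$\mathbb E[\omega f(U)]\le\mathbb E[f(U)].\tag{5}$$

Let $\pi$ sort $\mathbb E[\omega U]\in[0,1]^n$ in nonincreasing order, and let $S_0,\dots,S_n$ be its chain. With $\pi(0):=0$ and $\pi(n+1):=n+1$, set

$$V_k:=U_{\pi(k)}-U_{\pi(k+1)},\qquad w_k:=\mathbb E[\omega V_k]\qquad(0\le k\le n).$$

The weights $w_k$ are nonnegative and sum to one. Call $k$ *heavy* if $w_k\ge\gamma$, and *light* otherwise. Let $k_0<\dots<k_r$ be the heavy indices and put $H_j:=S_{k_j}$. The slots are filled in two stages.

1. **Tests and bets.** For $j=1,\dots,r$, allot $h$ slots to $H_{j-1}$, then $h$ slots to $H_j$, then $m$ slots to a *bet* between these two sets.

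2. **Sweep.** Count each bet as $m/2$ slots for each of its two sets. A heavy set has then received at most $2h+m\le\gamma B$ slots. Let $u_k\ge0$ be $Bw_k$ minus the number of slots $S_k$ has received. Draw $\zeta\sim\mathrm{Unif}[0,1)$. For $k=0,\dots,n$, allot $\lfloor\zeta+\sum_{l\le k}u_l\rfloor-\lfloor\zeta+\sum_{l<k}u_l\rfloor$ slots to $S_k$.

Exactly $B$ slots are filled, because $\sum_ku_k=B-r(2h+m)$ is an integer.

A bet draws a fair sign $b$ and a uniform $s\in[m]$. For its first $s$ slots, it plays $H_j$ if $b=1$ and $H_{j-1}$ otherwise. Let $Y$ be the sign observed in slot $s$. The bet then chooses $H_j$ with probability $(1-\beta bY)/2$, and $H_{j-1}$ otherwise, and keeps that set for its remaining slots. If the cyclic shift splits a bet between the two ends of the block, the bet plays its initial set throughout.

**Theorem 7.** *If $Q=\min\{\lambda^2T,T/\lambda\}\ge n^{18}$, then*

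$$\mathcal V_T(\lambda)=O\Big(n\lambda^{1/3}\big(T/\log(2+Q)\big)^{2/3}\Big).$$

The learner behind Theorem 7 comes from minimax duality, and we do not claim that it is efficient.

## 5 Lower Bounds

**Theorem 8.** *Let $n,T\ge1$ and $\lambda>0$. Every randomized bandit learner has a deterministic sequence of submodular losses in $[-1,1]$ on which*

$$\mathbb E[\mathcal R_T(\lambda)]=\Omega\Big(\min\big\{T,\;n\lambda^{1/3}(T/\Lambda)^{2/3}\big\}\Big).$$

*Proof sketch.* We hide a slope $\varepsilon\theta$, with $\theta\in\{-1,1\}^n$, behind a random walk with $L$ scales and increments of variance $\sigma^2$. One change of coordinate $i$ reveals $O(\varepsilon^2L/\sigma^2)$ information about $\theta_i$. Earlier constructions take $\sigma^2$ of order $1/L^2$ to keep the whole walk bounded. We take $\sigma^2$ of order $1/L$ and apply $\tanh$ to the loss. This violates submodularity only by $O(\varepsilon^2)$, and the standard device of adding a concave function of $|S|$ repairs it. One change then reveals $O(\varepsilon^2L^2)$ information.

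For large $\lambda$, we hold the loss fixed over periods of about $\lambda$ rounds, so that only $\log(2+T/\lambda)$ scales are needed. The loss of each period is a random constant or a random signed coordinate. A change inside a period then reveals only $O(n\varepsilon^2)$ further information. In the better of the two constructions, a change reveals $O(\varepsilon^2\Lambda^2)$ information, and balancing loss against movement gives the bound. The full proof is in Appendix A.5.

## 6 Conclusion

We determined the minimax expected regret up to constants for all $\lambda\ge M$ and for a polynomially wide range of smaller weights. The logarithmic gain depends on the dimension when the switching cost is very large. It remains open to find the dimension dependence for the smallest weights, to make Theorem 7 efficient, and to obtain the same rate with high probability.

## A Deferred Proofs

### A.1 Proof of the filter bound

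*Proof of Lemma 3.* The operator $\mathsf D$ is a cyclic convolution whose coefficients sum to zero. This gives the mean.

At a nonzero frequency $\vartheta$, put $s:=|\sin(\vartheta/2)|$. The term of $L\mathsf D$ with window $w$ has a Fourier multiplier of modulus

$$\frac{2\sin^2(w\vartheta/2)}{ws}\le2\min\Big\{ws,\frac1{ws}\Big\}.$$

The windows double in length, so these bounds sum to at most $8$. Parseval's identity gives the second moment. For the last claim, apply the second-moment bound to the indicator of a single index. □

### A.2 Proof of the regret bound for bucketed subgradient descent

*Proof of Lemma 4.* Fix $i\in E_j$. Condition on $p$, the cyclic shift, and the arcs of all other elements. Let $t(s)$ be the round assigned to slot $(j,s)$, and put

$$c_s:=f_{t(s)}(X_{j,s}\setminus\{i\}),\qquad d_s:=f_{t(s)}(X_{j,s}\cup\{i\})-c_s.$$

These sequences do not depend on $(a_i,k_i)$, and $y_{j,s}=c_s+\mathbf 1\{i\in R_s\}d_s$.

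In the first case of (3), we have $2^L\le k_i\le h-2^L$, so (2) applies at $a_i$. By Lemma 3 and Jensen's inequality,

$$\mathbb E[\nu(p)\widehat g_i]=\frac1h\sum_sd_s,\qquad\mathbb E[(\nu(p)\widehat g_i)^2]\le\frac{128}{L^2}+\frac2h\sum_sd_s^2.$$

In the second case, $\mathbb P(i\in R_0)=p$. Hence $\nu(p)\widehat g_i$ has mean $d_0$ and second moment at most $1/(p(1-p))$.

Now condition only on $p$. For each $s$, the round $t(s)$ is uniform in the block. Independently of this round, $R_s$ contains each element independently with probability $p$.

The permutation $\pi$ can be generated by sorting each bucket by independent uniform labels in $[0,1]$. Given that $i$ has label $p$, its set of predecessors has the law of $X_{j,s}\setminus\{i\}$. Therefore, for $q\in\{1,2\}$ and every $s$,

$$\int_0^1\mathbb E[d_s^q\mid p]\,dp=\frac1B\sum_t\mathbb E_\pi[(g^\pi_{t,i})^q].$$

The case $q=1$ gives the mean of $\widehat g_i$. Since $1/\nu(p)=O(\sqrt{p(1-p)})$, the case $q=2$ gives

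$$\mathbb E[\widehat g_i^2]=O\Big(\frac1{L^2}+\frac1B\sum_t\mathbb E_\pi[(g^\pi_{t,i})^2]+\int_0^{2^{-L}}\frac{dp}{\sqrt p}\Big).$$

The integral is $O(L^{-2})$. Sum over $i$ and use $\|g_t^\pi\|_2^2\le8$. □

*Proof of Theorem 5.* **Loss.** Let $\check x_i:=(j-1)/K$ for $i\in E_j$. Every realization of $\pi$ sorts $\check x$, and $\|x-\check x\|_\infty\le1/K$.

For fixed $s$, the sets $X_{1,s}\supseteq\dots\supseteq X_{K,s}$ form a chain. Their average loss under $f_t$ is therefore $\hat f_t$ at the average of their indicator vectors. That average is within $1/K$ of $\check x$ in $\ell_\infty$. Round $t$ receives a uniform slot, so Lemma 2 gives, for every set $S$,

$$\mathbb E[f_t(X_t)]-f_t(S)\le\hat f_t(\check x)-f_t(S)+\frac4K\le\langle\mathbb E_\pi[g_t^\pi],x-\chi_S\rangle+\frac8K.$$

Index the iterates and estimates by blocks $b$. The projected-gradient inequality gives

$$\sum_b\langle\widehat g_b,x_b-\chi_S\rangle\le\frac n{8\eta}+\frac\eta2\sum_b\|\widehat g_b\|_2^2.$$

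Assume $L\le\sqrt n$ and take $\eta=L/\sqrt{\max\{1,N\}}$. By Lemma 4, the expected loss regret over the complete blocks is $O(Bn\sqrt N/L+T/K)$.

**Movement.** An element of $E_j$ is present in all slots $(j',s)$ with $j'<j$, and absent in those with $j'>j$. It changes at most twice within the slots $(j,\cdot)$ and once at each end of them. It changes at most once more where the list wraps around, and once at the block boundary. Each block thus has movement at most $6n$.

**Tuning.** Put $\mu:=\lambda+1/n$ and

$$L:=\max\{1,\lfloor\min\{\sqrt n,\log_4(n\mu)\}\rfloor\}.$$

Then $L=\Theta(\Lambda_1)$, $L\le\sqrt n$ and $h\le4n\mu$. Since $T/K=hT/B$,

$$\mathbb E[\mathcal R_T(\lambda)]=O\big(n\sqrt{BT}/L+n\mu T/B+B\big).$$

Let $G:=n\mu^{1/3}(T/L)^{2/3}$. If $G>T$, play a fixed set. Otherwise put

$$B^*:=(\mu^2L^2T)^{1/3}=n\mu T/G\ge h/4,$$

and take $K:=\lceil B^*/h\rceil$. Then $B^*\le B\le5B^*$, so the first two terms are $O(G)$. Also, $G\le T$ implies $(T/\mu)^{1/3}\ge nL^{-2/3}$. Hence

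$$G/B^*=n(T/\mu)^{1/3}L^{-4/3}\ge n^2/L^2\ge1,$$

and the third term is $O(G)$ as well. □

### A.3 Proof of the separating-weights lemma

*Proof of Lemma 6.* Draw $\xi$ uniformly from $[-\kappa/n,\kappa/n]^n$ and set

$$\omega:=1+\sum_{k=1}^n\xi_k(U_k-\mathbb EU_k).$$

Expectations below are over $U$ only. We have $\mathbb E\omega=1$ and $|\omega-1|\le\kappa$.

Fix a pair $i<j$. Put $V:=U_i-U_j$ and $d:=\mathbb E|V|=\mathbb EV^2$. We may assume $d>0$.

If $\operatorname{Var}V<d/2$, then $|\mathbb EV|\ge\sqrt{d/2}\ge d/2$. In this case $|\mathbb E[\omega V]|\ge d/2-\kappa d\ge d/4$ for every $\xi$.

Otherwise, since $\operatorname{Var}V=\operatorname{Cov}(U_i,V)-\operatorname{Cov}(U_j,V)$, some $k\in[n]$ has $|\operatorname{Cov}(U_k,V)|\ge d/4$. Given the other coordinates of $\xi$, the quantity

$$\mathbb E[\omega V]=\mathbb EV+\sum_l\xi_l\operatorname{Cov}(U_l,V)$$

is uniform on an interval of length at least $\kappa d/(2n)$. Its absolute value is below $\kappa d/(32n^3)$ with probability at most $1/(8n^2)$.

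The same holds for $-\xi$, which corresponds to $2-\omega$. There are at most $3n^2$ pairs, so the total failure probability is at most $3/4$. □

### A.4 Proof of the regret bound for long horizons

*Proof of Theorem 7.* **Reductions.** Padding with zero losses shows that $\mathcal V_T(\lambda)$ is nondecreasing in $T$. After multiplying $T$ by a constant, we may assume that $Q$ exceeds any given constant. By (4) and $Q\ge n^{18}$,

$$\gamma\le4L^22^LQ^{-1/3}\le4L^2Q^{-1/24}n^{-9/2}.$$

For large $Q$ we therefore have

$$\kappa\le1/4,\qquad32n^3\gamma\le\kappa^3.\tag{6}$$

It follows that $(n+1)\gamma<1$, so a heavy index exists. It also follows that $m/B\le L^{-2}$.

There are finitely many deterministic policies that use only the signs $Y_t$. Each loss sequence gives a vector of expected regrets indexed by these policies, and these vectors form a bounded set. Suppose that every finitely supported prior admits a sign-based learner with Bayesian regret at most $G$. Then every point in the closed convex hull of this set has a coordinate at most $G$. By the minimax theorem, one mixture of policies has expected regret at most $G$ on every sequence.

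It thus suffices to analyze the learner of Section 4.2. Until the final step, we fix a block and condition on the past.

**Information.** Put $\bar f(S):=\mathbb E[f(S)]$ and

$$\tilde f(S):=\mathbb E[f(S)\mid U]-\bar f(S),\qquad\iota_k:=\big(\mathbb E[\tilde f(S_k)^2]\big)^{1/2}.$$

Let $I$ be the mutual information between $U$ and the block's record, which consists of the learner's random choices and the observed signs.

A heavy set always has a slot outside the bets. A light set $S_k$ has one with probability $\min\{1,Bw_k\}\ge w_k/\gamma$, and this event depends only on $\zeta$. Given $\zeta$ and $U$, the sign observed in the first such slot has mean $\mathbb E[f(S_k)\mid U]$, because the shift is uniform. Pinsker's inequality and data processing give

$$\min\{1,w_k/\gamma\}\,\iota_k^2\le2I.\tag{7}$$

**The comparator.** Lemma 2 and summation by parts give $f(U)\ge\sum_kf(S_k)V_k$. Multiply by $\omega>0$ and use (5). Since $\omega V_k$ is a function of $U$,

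$$\mathbb E[f(U)]\ge\sum_kw_k\bar f(S_k)+\sum_k\mathbb E[\omega\tilde f(S_k)V_k].$$

Let $k^*$ be the largest heavy index that is at most $k$, or $k_0$ if there is none. We replace the $k$th term of the last sum by $\mathbb E[\tilde f(S_{k^*})V_k]$ and bound the change.

- If $k$ is heavy, the change is at most $\kappa\iota_k\le\kappa\sqrt{2I}$.
- If $k$ is light, Lemma 6 and (6) give $\mathbb EV_k^2\le32n^3w_k/\kappa\le\kappa^2w_k/\gamma$. By Cauchy–Schwarz and (7), the change is at most $(2\iota_k+\iota_{k^*})\kappa\sqrt{w_k/\gamma}\le3\kappa\sqrt{2I}$.

The total change is at most $3(n+1)\kappa\sqrt{2I}\le9\sqrt{nI}/L$.

For $j=1,\dots,r$, put $\delta_j:=f(H_j)-f(H_{j-1})$ and $i_j:=\pi(k_j)\in[n]$. Since $\sum_kV_k=1$ and $\sum_{k\ge k_j}V_k=U_{i_j}$,

$$\sum_k\tilde f(S_{k^*})V_k=\tilde f(H_0)+\sum_{j=1}^r\big(\tilde f(H_j)-\tilde f(H_{j-1})\big)U_{i_j}.$$

Taking expectations, we obtain

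$$\sum_kw_k\bar f(S_k)-\mathbb E[f(U)]\le-\sum_{j=1}^r\operatorname{Cov}(\delta_j,U_{i_j})+\frac{9\sqrt{nI}}L.\tag{8}$$

**The tests.** Fix $j$ and the loss sequence, and index the rounds of the block by $\mathbb Z_B$. Put

$$d_t:=f_t(H_j)-f_t(H_{j-1}),\qquad e_j:=\frac1B\sum_{a\in\mathbb Z_B}\Big(\frac1m\sum_{s=0}^{m-1}d_{a+s}\Big)^2.$$

Let $a$ be the round assigned to the first $H_j$ slot of test $j$. It is uniform on $\mathbb Z_B$. Define $\widehat\delta_j:=\mathsf DY(a)$, using the filter with the parameters $m$ and $L$ of (4).

Given $a$, the signs in the test are independent. By (2), the conditional mean of $\widehat\delta_j$ is $\mathsf Dc(a)+\mathsf Ad(a)$, where $c_t=f_t(H_{j-1})$. Its conditional variance is at most $64/L^2$ by Lemma 3. Moreover, $\mathsf Ad(a)$ is a convex combination of length-$m$ averages of $d$ at fixed offsets from $a$. Averaging over $a$, we find that $\widehat\delta_j$ has mean $\delta_j$ and second moment at most $192/L^2+2e_j$.

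Now average over the loss sequence. Let $x$ and $x^+$ be the posterior means of $U$ before and after the block. Since $\widehat\delta_j$ is unbiased given the losses and is determined by the record,

$$\operatorname{Cov}(\delta_j,U_{i_j})=\mathbb E[\widehat\delta_j(U_{i_j}-x_{i_j})]=\mathbb E[\widehat\delta_j(x^+_{i_j}-x_{i_j})].$$

Put $\Gamma:=\beta m/16$, so that $\lambda L^2/16\le\Gamma\le\lambda L^2/8$. Young's inequality gives

$$-B\operatorname{Cov}(\delta_j,U_{i_j})\le24\lambda+2\Gamma\,\mathbb E[e_j]+\frac{B^2}{4\Gamma}\,\mathbb E[(x^+_{i_j}-x_{i_j})^2].\tag{9}$$

**The bets.** If every bet kept its initial set, the expected loss of the block would be exactly $B\sum_kw_k\bar f(S_k)$.

Fix the losses and a shift that does not split bet $j$, and number the bet's rounds $1,\dots,m$. Given $s$, we have $\mathbb E[bY]=d_s/2$. The bet therefore changes the expected loss by

$$-\frac\beta{4m}\sum_{s<t}d_sd_t=-\frac\beta{8m}\Big[\Big(\sum_td_t\Big)^2-\sum_td_t^2\Big]\le-2\Gamma\Big(\frac1m\sum_td_t\Big)^2+\frac\beta2,$$

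where we used $|d_t|\le2$. The bet is split with probability at most $m/B\le L^{-2}$. Averaged over the shift, the change is at most

$$-2\Gamma(e_j-4L^{-2})+\beta/2\le-2\Gamma e_j+2\lambda.\tag{10}$$

**Summation.** Test $j$, its bet and the return to $H_j$ move at most $4|H_j\setminus H_{j-1}|$ elements in total. Entering the sweep, the sweep itself, the wrap-around and the block boundary cost at most $n$ each. Each block thus has movement at most $8n$.

Combine (8)–(10). The terms in $e_j$ cancel, and the indices $i_j$ are distinct. The conditional expected regret of the block, including switching costs, is at most

$$34\lambda n+\frac{B^2}{4\Gamma}\,\mathbb E\|x^+-x\|_2^2+\frac{9B\sqrt{nI}}L.$$

The posterior means form a martingale in $[0,1]^n$, so their expected squared increments sum to at most $n/4$. By the chain rule, the expected values of $I$ sum to at most $n\log2$. Summing over blocks and applying Cauchy–Schwarz gives

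$$\mathbb E[\mathcal R_T(\lambda)]=O\Big(\frac{\lambda nT}B+\frac{nB^2}{\lambda L^2}+\frac{n\sqrt{BT}}L+B\Big).$$

Each of the first three terms is $O(n\lambda^{1/3}(T/L)^{2/3})$. The ratio of $B$ to this quantity is $O(L^{4/3}Q^{-1/3})=O(1)$. □

### A.5 Lower bound analysis

*Proof of Theorem 8.* By averaging, it suffices to give one distribution over loss sequences that is hard for every deterministic learner. Fix such a learner. For a small universal constant $c>0$, put

$$\varepsilon:=c\min\big\{1/n,\;(\lambda/(\Lambda^2T))^{1/3}\big\}.$$

We show that the expected regret is $\Omega(n\varepsilon T)$.

**Common setup.** Let $\theta$ be uniform on $\{-1,1\}^n$ and let $S^*:=\{i:\theta_i=-1\}$. Write $z(S):=2\chi_S-\mathbf 1$, so that

$$\langle\theta,z(S)-z(S^*)\rangle=2|S\,\Delta\,S^*|.$$

Let $\phi:=\frac12\tanh$. It is increasing, and $|\phi|,|\phi'|,|\phi''|\le\frac12$.

Divide time into $N:=\lfloor T/\ell\rfloor$ periods of $\ell\le T$ rounds, with zero loss afterwards. The loss throughout period $p$ is a function $F_p$. For an integer $L\ge1$, define $\rho(p):=0$ if $2^L$ divides $p$. Otherwise, let $\rho(p)$ be $p$ minus the largest power of two dividing $p$. Set

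$$W_0:=0,\qquad W_p:=W_{\rho(p)}+\xi_p,$$

where the $\xi_p$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma^2:=1/(8(L+1))$. Each $W_p$ is a sum of at most $L+1$ increments, so $\mathbb P(|W_p|>1)\le1/8$.

Let $Z_p$ be the first set played in period $p$. Put $z_p:=z(Z_p)$ and $z_0:=0$. Let $C_i$ count all changes of coordinate $i$, and let $C:=\sum_iC_i$.

**Construction I.** Use this construction if $\lambda<4$ or $\Lambda=\log(2+\lambda^2T)$. Take $\ell:=1$ and $L:=\lceil\log_2(2+\lambda^2T)\rceil$. Then $L=O(\Lambda)$, because $\lambda^2T\le64T/\lambda$ when $\lambda<4$. Set

$$F_p(S):=\phi\big(W_p+\varepsilon\langle\theta,z(S)\rangle\big)-\varepsilon^2|S|^2.$$

The mixed second difference of the first term, in any two distinct elements, is at most $(2\varepsilon)^2/2=2\varepsilon^2$. That of the second term equals $-2\varepsilon^2$. Hence $F_p$ is submodular, and $|F_p|\le\frac12+c^2\le1$.

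**Construction II.** In the remaining case, $\lambda\ge4$ and $\Lambda=\sqrt n+\log(2+T/\lambda)$. Take $\ell:=\min\{T,\lfloor\lambda/4\rfloor\}$ and $L:=\lceil\log_2(1+N)\rceil$. Then $N\le1+8T/\lambda$ and $L^2+n=O(\Lambda^2)$.

Given $\theta$ and the walk, draw the functions $F_p$ independently. For $b\in\{-1,1\}$ and $j\in[n]$, let

$$F_p=\begin{cases}\text{the constant }b&\text{with probability }\frac14\big(1+b\,\phi(W_p)\big),\\[3pt] S\mapsto b\,z(S)_j&\text{with probability }\frac1{4n}\big(1+b\,n\varepsilon\,\phi'(W_p)\theta_j\big).\end{cases}$$

These functions are modular with values in $\{-1,1\}$. Their conditional mean at $S$ is

$$\tfrac12\big(\phi(W_p)+\varepsilon\phi'(W_p)\langle\theta,z(S)\rangle\big).$$

By moving during a period, the learner saves at most $2\ell\le\lambda/2$ relative to the loss $\ell F_p(Z_p)$.

**Regret.** In both constructions, comparison with $S^*$ gives

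$$\mathbb E[\mathcal R_T(\lambda)]\ge\phi'(2)\,\varepsilon\ell\sum_{p=1}^N\mathbb E\big[|Z_p\,\Delta\,S^*|\,\mathbf 1\{|W_p|\le1\}\big]-c\,n\varepsilon T+\frac\lambda2\,\mathbb E[C].\tag{11}$$

If $\lambda\mathbb E[C]>n\varepsilon T$, the claim follows. We may therefore assume

$$\frac1n\sum_i\mathbb E[C_i]\le\frac{\varepsilon T}\lambda.\tag{12}$$

**Information from the walk.** Consider a transcript that records $Y_p:=W_p+\varepsilon\langle\theta,z_p\rangle$ in each period, with $Y_0:=0$. In Construction I, this determines the learner's observations. In Construction II, the transcript also records a variable $O_p$, defined below, after $Y_p$.

Let $P_\theta$ be the law of the transcript, and let $\theta^{(i)}$ be $\theta$ with its $i$th sign reversed. We bound $\mathrm{KL}(P_\theta\|P_{\theta^{(i)}})$ by the chain rule. Given the earlier transcript,

$$Y_p\sim\mathcal N\big(Y_{\rho(p)}+\varepsilon\langle\theta,z_p-z_{\rho(p)}\rangle,\;\sigma^2\big).$$

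So $Y_p$ contributes at most $8\varepsilon^2/\sigma^2$, and it contributes nothing if $z_{p,i}=z_{\rho(p),i}$.

At most $N2^{-L}$ indices $p$ are multiples of $2^L$. For the other indices, the intervals $(\rho(p),p]$ have $L$ possible lengths. Intervals of one length are disjoint, and at most one of them starts at zero. Hence at most $N2^{-L}+L(1+C_i)$ indices contribute. The total contribution of the $Y_p$ is

$$O\big(\varepsilon^2L^2(1+N2^{-L}+\mathbb E_\theta[C_i])\big).\tag{13}$$

**Information within a period.** This step concerns only Construction II. For $v\in\{-1,1\}$, let $J_v$ be the set of coordinates the learner would change during period $p$ if all its observations in that period equalled $v$. The earlier transcript determines $J_v$.

Let $v:=F_p(Z_p)$. Set $O_p:=(v,j)$ if $F_p$ is a signed coordinate with index $j\in J_v$, and $O_p:=(v,*)$ otherwise. In the first case, $O_p$ determines $F_p$. In the second, the learner observes $v$ throughout the period. Thus $O_p$ determines the period's observations.

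Condition on the earlier transcript and on $Y_p$. Then $W_p=Y_p-u$, where $u:=\varepsilon\langle\theta,z_p\rangle$ satisfies $|u|\le n\varepsilon$. Reversing $\theta_i$ changes $u$ by $2\varepsilon$, with the following effects.

- The probability of the value $v$ is $\frac12+\frac v4\big(\phi(Y_p-u)+u\phi'(Y_p-u)\big)$. Its derivative in $u$ is $-\frac v4u\phi''(Y_p-u)$, so it changes by $O(n\varepsilon^2)$.
- Each outcome $(v,j)$ with $j\in J_v$ has probability at least $1/(8n)$. This changes by $O(\varepsilon^2)$ if $j\ne i$, and by $O(\varepsilon)$ if $j=i$.
- The outcome $(v,*)$ has probability at least $1/8$. By the first two items, this changes by $O(n\varepsilon^2+\varepsilon\mathbf 1\{i\in J_v\})$.

Relative entropy is at most the $\chi^2$-divergence, so $O_p$ contributes

$$O\Big(n^2\varepsilon^4+n\varepsilon^2\sum_v\mathbf 1\{i\in J_v\}\Big).$$

The function $F_p$ is the constant $v$ with conditional probability at least $1/8$. Hence $\mathbf 1\{i\in J_v\}$ is at most eight times the conditional probability that coordinate $i$ changes during the period. The total contribution of the $O_p$ is therefore

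$$O\big(n^2\varepsilon^4N+n\varepsilon^2\,\mathbb E_\theta[C_i]\big).\tag{14}$$

**Combining the bounds.** Average (13) over $\theta$ and $i$, together with (14) in Construction II. We check that every term is $O(c^2)$.

- By (12), the terms containing $C_i$ are $O(\varepsilon^3\Lambda^2T/\lambda)=O(c^3)$.
- We have $\varepsilon\Lambda=O(c)$. This is immediate if $\Lambda\le2\sqrt n$. Otherwise $2<\Lambda\le2\log(2+T/\lambda)$, which forces $\Lambda=O(T/\lambda)$. Then $(\varepsilon\Lambda)^3\le c^3\lambda\Lambda/T=O(c^3)$.
- In Construction I, the term containing $N2^{-L}$ is $O\big(c^2\Lambda^{2/3}(\lambda^2T)^{1/3}/(2+\lambda^2T)\big)$. This is $O(c^2)$ because $\Lambda\le\log(2+\lambda^2T)$.
- In Construction II, $N2^{-L}\le1$. Also $n^2\varepsilon^4N\le c\,n\varepsilon^3(1+8T/\lambda)=O(c^4)$, because $n\le\Lambda^2$.

For small $c$, the average relative entropy is thus at most $1/2$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_\theta,P_{\theta^{(i)}})$ is at most $1/2$.

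The set $Z_p$ is a function of the transcript. Its probabilities of disagreeing with $S^*$ in coordinate $i$, under $\theta$ and under $\theta^{(i)}$, sum to at least $1-\mathrm{TV}(P_\theta,P_{\theta^{(i)}})$. Hence $\mathbb E|Z_p\,\Delta\,S^*|\ge n/4$, and each expectation in the sum in (11) is at least $n/4-n/8$. Since $\ell N\ge T/2$,

$$\mathbb E[\mathcal R_T(\lambda)]\ge\big(\phi'(2)/16-c\big)\,n\varepsilon T=\Omega(n\varepsilon T).\qquad\square$$

### A.6 Proof of the minimax characterization

*Proof of Theorem 1.* The lower bound is Theorem 8, and a fixed action gives the upper bound $2T$. It remains to compare $\Lambda$ with the quantities in Theorems 5 and 7.

If $\lambda\le1$, then $Q=\lambda^2T$ and $\Lambda\le\log(2+Q)$. If $\lambda>1$, then $Q=T/\lambda$ and $2+\lambda^2T\le\lambda^3(2+Q)$. In both cases,

$$\Lambda\le\log(2+Q)+3\Lambda_1\mathbf 1\{\lambda>1\}.\tag{15}$$

Suppose that $Q\ge n^{18}$. For $\lambda\le1$, Theorem 7 gives the claim. For $\lambda>1$, the better of Theorems 5 and 7 gives it, by (15).

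Suppose that $Q<n^{18}$. If $\lambda\ge n^9/\sqrt T$, then $\lambda^2T>Q$, which forces $\lambda>1$. So the hypothesis of the theorem implies $\lambda\ge n^{\alpha-1}$. It follows that $\lambda+1/n\le2\lambda$ and $\Lambda_1=\Omega(\alpha\log(2n))$. Since $\log(2+Q)=O(\log(2n))$, (15) gives $\Lambda=O(\Lambda_1/\alpha)$, and Theorem 5 gives the claim.

Finally, suppose that $Q<n^{18}$ and only $\lambda\ge1/n$ is assumed. Then $\Lambda_1\ge1$, so (15) gives $\Lambda=O(\Lambda_1\log(2n))$. Theorem 5 then yields the last statement. □
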